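\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Ib}{\bar I}
\newcommand{\ab}{\bar a}

\begin{document}
\title{Global Stability of Selfish Response to an Epidemic\\ with Any Number of Threshold Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who are told repeatedly how widespread an epidemic is will take up protection when the risk outweighs its cost, and drop it otherwise. Because costs differ, different users switch at different infection levels. Theodorakopoulos, Le Boudec and Baras proved that a network of identical users converges to an equilibrium, whose infection level grows with the rate at which the users learn. For two classes of users they gave evidence by simulation.

We settle the dynamics of their model for any finite number of strictly rational classes that differ in their sizes and thresholds. For all values of the common contact, learning and disinfection rates, every solution that starts with some infection converges to one asymptotically stable equilibrium. Its infection level is an explicit nondecreasing function of the learning rate. The proof replaces planar arguments by a Lyapunov function. For classes with smooth monotone responses and their own learning rates, we prove uniqueness, monotonicity and local stability of the endemic equilibrium. An example shows that two strictly rational classes with different disinfection rates can have an unstable endemic equilibrium.
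\end{abstract}

\section{Introduction}

Protection against a computer virus or a human disease has a price, and whoever pays it will reconsider as the threat rises and falls. These decisions in turn drive the epidemic. Before drawing conclusions from the equilibrium of such a feedback loop, one needs to know that the network reaches it, and does not go through waves of infection and protection forever.

Theodorakopoulos, Le Boudec and Baras \cite{tlb} proposed a model of this loop in which users learn the infection level at a rate $\gamma$ and then choose whether to be protected. They found that faster learning raises the equilibrium level of infection. For identical users, with either a threshold response or a smooth monotone one, they also determined the stability and the domains of attraction of the equilibria. Their arguments rest on Poincar\'e--Bendixson theory and are confined to the plane. In their third scenario the users form two classes with different thresholds, and the system has dimension four. They examined it by simulation, and stated their belief that the results extend to more classes \cite[Sec.~V]{tlb}. The journal version \cite{tlb-tac} also reports its finding for two behavior types as the outcome of simulations.

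Threshold responses have since been studied in related models. Wang, Xiao and Cheke \cite{wang} analyze a vaccination policy that switches at one threshold. Kopfov\'a et al.\ \cite{kopfova} and Guan, Kopfov\'a and Rachinskii \cite{guan} allow a distribution of thresholds, with hysteresis, and prove convergence when the hysteresis is weak enough. They assume that the distribution of thresholds among the susceptible users does not change with time, which leaves two epidemic variables. In the model of \cite{tlb} this distribution does change, because cautious users leave the susceptible state first. Satapathi and Hota \cite{satapathi} obtain degree-dependent thresholds in an SIS model with fast strategy updates. Their equilibria have the same shape as ours, with at most one class divided between the two choices. For network SIRS models without user decisions, Gatti and Como \cite{gatti} prove uniqueness, monotonicity and local stability of the endemic equilibrium, and recall that global stability is known for rank-one contacts with a common recovery rate. We know of no convergence theorem for the model of \cite{tlb} with two or more classes.

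In this paper we prove one. For any finite number of strictly rational classes, with arbitrary sizes and thresholds and arbitrary common rates, all solutions that start with some infection converge to the same stable equilibrium (Theorem~\ref{thm:main}). No separation of time scales is assumed. The conclusion of \cite{tlb} on the learning rate therefore applies to the long-run infection level of every such solution.

The proof uses the fact that thresholds order the users. For each level $z$, the users whose threshold exceeds $z$ act as a single SIRS population while the infection is below $z$. We build a Lyapunov function by integrating over these nested populations. Its first term is an energy of the classical Li\'enard type; potentials of a similar form appear in planar epidemic models \cite{korobeinikov}, \cite[eq.~(32)]{kopfova}. Its second term resembles the payoff-gap function used for best response dynamics \cite{hofbauer}. The main new ingredient is the third term, which absorbs the energy created when infection moves from one class to another.

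Two shorter results complement the main one. When the classes have smooth monotone responses and their own learning rates, the endemic equilibrium is unique when it exists, is locally stable, and has an infection level that is nondecreasing in every learning rate (Theorem~\ref{thm:smooth}). We do not prove global convergence in that case. When strictly rational classes have different disinfection rates, even local stability can fail (Theorem~\ref{thm:unstable}).

Section~\ref{sec:model} sets up the model. We then treat strictly rational classes (Section~\ref{sec:rational}), smooth responses (Section~\ref{sec:smooth}), and different disinfection rates (Section~\ref{sec:unstable}).

\section{Model for the Epidemic and the User Classes}\label{sec:model}

\subsection{Epidemic Propagation}

We use the large population model of \cite{tlb} with $n\geq1$ classes. Class $c$ contains a fraction $a_c>0$ of the users, and $\sum_c a_c=1$. It is divided into Susceptible, Infected and Protected fractions $S_c$, $I_c$, $P_c$, whose totals over the classes are $S$, $I$, $P$. The state space is
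\[
\Omega=\{x=(S_c,I_c,P_c)_{c=1}^n:\ S_c,I_c,P_c\geq0,\ S_c+I_c+P_c=a_c\}.
\]
A Susceptible user is infected at rate $\beta I$. An Infected user is disinfected at rate $\delta$ and becomes Protected. At rate $\gamma$, a user who is not Infected learns the value of $I$. In class $c$, the user then moves from Susceptible to Protected with probability $p^c_{SP}(I)$, or in the opposite direction with probability $p^c_{PS}(I)$. The rates $\beta,\gamma,\delta$ are positive, and
\begin{subequations}\label{eq:system}
\begin{align}
\dot S_c&=-\beta IS_c-\gamma p^c_{SP}(I)S_c+\gamma p^c_{PS}(I)P_c\\
\dot I_c&=\beta IS_c-\delta I_c\\
\dot P_c&=\delta I_c+\gamma p^c_{SP}(I)S_c-\gamma p^c_{PS}(I)P_c.
\end{align}
\end{subequations}

\subsection{User Behavior}

A strictly rational user of class $c$ compares $I$ with a threshold $\tau_c$, the ratio of the cost of protection to the cost of infection:
\begin{equation}\label{eq:br}
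p^c_{SP}(I)=\begin{cases}0,&I<\tau_c\\ [0,1],&I=\tau_c\\ 1,&I>\tau_c\end{cases}
\qquad
p^c_{PS}(I)=\begin{cases}1,&I<\tau_c\\ [0,1],&I=\tau_c\\ 0,&I>\tau_c.\end{cases}
\end{equation}
With these responses, \eqref{eq:system} is a differential inclusion. Classes with the same threshold can be merged, so we take $0<\tau_1<\dots<\tau_n$. Users who are not strictly rational are described by smooth monotone responses, which we specify in Section~\ref{sec:smooth}.

A stationary point with $I>0$ is called \emph{endemic}. We write $u^+=\max(u,0)$.

\section{The Classes are Strictly Rational}\label{sec:rational}

Let $X_0$ be the state in which all users are Susceptible, and let $A_k=a_k+\dots+a_n$. This section proves the following.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:system}--\eqref{eq:br} with any $n\geq1$, any class sizes, any thresholds $0<\tau_1<\dots<\tau_n$, and any rates $\beta,\gamma,\delta>0$ common to all classes.
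\begin{enumerate}
\item If $\beta\leq\delta$, then $X_0$ is stable and every solution converges to it.
\item If $\beta>\delta$, there is exactly one endemic stationary point $X_1$. It is stable, and every solution with $I(0)>0$ converges to it. The solutions with $I(0)=0$ converge to $X_0$.
\item For $\beta>\delta$, the infection level at $X_1$ is
\begin{equation}\label{eq:level}
\Ib=\max_{1\leq k\leq n}\ \min\left\{\tau_k,\ \frac{A_k-\frac{\delta}{\beta}}{1+\frac{\delta}{\gamma}}\right\}.
\end{equation}
It is continuous and nondecreasing in $\gamma$, and strictly increasing on every interval of $\gamma$ on which it differs from all the thresholds.
\end{enumerate}
\end{theorem}

\subsection{Existence of Solutions}

A solution is an absolutely continuous function that satisfies the inclusion almost everywhere. The right-hand side is upper semi-continuous, with nonempty compact convex values. Hence a local solution exists from every initial state, and it can be continued as long as it stays bounded \cite[\S7]{filippov}. Since $\dot I=(\beta S-\delta)I$, the function $I$ is either always positive or always zero. Along a solution, the variables of each class obey a linear system with nonnegative off-diagonal coefficients and zero column sums. So solutions stay in $\Omega$ and exist for all $t\geq0$. We do not need uniqueness: every statement below, including stability, holds for all solutions.

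To shorten the formulas, we multiply $S_c,I_c,P_c,a_c$ and $\tau_c$ by $\beta$ and keep the same names. \emph{These units are used until the end of Section~\ref{subsec:domains}.} The contact rate becomes $1$, the total population becomes $\sum_ca_c=\beta$, and $I\leq\beta$. Define
\[
f_c=\gamma(1-p^c_{SP})S_c+\gamma p^c_{PS}P_c,\qquad
b_c=\gamma p^c_{SP}S_c+\gamma(1-p^c_{PS})P_c.
\]
These are the rates at which class $c$ makes decisions against protection and for it. The system reads
\begin{equation}\label{eq:scaled}
\dot S_c=f_c-(\gamma+I)S_c,\qquad \dot I_c=IS_c-\delta I_c,\qquad \dot P_c=\delta I_c-\gamma P_c+b_c,
\end{equation}
and \eqref{eq:br} is equivalent to
\begin{equation}\label{eq:fb}
f_c,b_c\geq0,\qquad f_c+b_c=\gamma(a_c-I_c),\qquad b_c=0\text{ if }I<\tau_c,\qquad f_c=0\text{ if }I>\tau_c.
\end{equation}

For a set $B$ of classes, the subscript $B$ denotes a sum over $B$, as in $a_B$, $I_B$ or $f_B$. Each level $z>0$ splits the classes into a head and a tail,
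\[
H(z)=\{c:\tau_c\leq z\},\qquad T(z)=\{c:\tau_c>z\},
\]
and we write $H$ and $T$ when $z$ is clear. The size of the tail is $A(z)=a_{T(z)}$.

\subsection{Stationary Points}\label{subsec:points}

If $I=0$, then all $b_c$ vanish, and the only stationary point is $X_0$. Suppose that $I=z>0$ at a stationary point, and put
\[
h(z)=\delta+\frac{\gamma+\delta}{\gamma}\,z.
\]
The equation $\dot I_c=0$ lets us write $(S_c,I_c)=\alpha_c(\delta,z)/h(z)$ with $\alpha_c\geq0$. The equation $\dot S_c=0$ then gives $f_c=\alpha_c\delta(\gamma+z)/h(z)$ and $b_c=\gamma(a_c-\alpha_c)$. By \eqref{eq:fb}, the endemic stationary points correspond to the solutions of
\[
\alpha_c=0\text{ if }\tau_c<z,\qquad \alpha_c\in[0,a_c]\text{ if }\tau_c=z,\qquad \alpha_c=a_c\text{ if }\tau_c>z,\qquad \sum_c\alpha_c=h(z).
\]
These conditions can be met if and only if
\begin{equation}\label{eq:crossing}
A(z)\leq h(z)\leq A(z-),
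\end{equation}
where $A(z-)$ is the left limit. They then determine all the $\alpha_c$, because at most one threshold equals $z$.

The function $A$ is nonincreasing and equals $\beta$ near $0$, while $h$ increases strictly and continuously from $\delta$ to infinity. So \eqref{eq:crossing} has no positive solution if $\beta\leq\delta$, and exactly one, $\Ib$, if $\beta>\delta$. This solution is the largest $z$ with $h(z)\leq A(z-)$, that is, the largest $z$ such that $z\leq\tau_k$ and $h(z)\leq A_k$ for some $k$. In the original units, this is \eqref{eq:level}.

We put $\ab=h(\Ib)$ and record that
\begin{equation}\label{eq:abar}
\ab=\delta+\Ib+\frac{\delta\Ib}{\gamma},\qquad A(z)\geq\ab\text{ for }z<\Ib,\qquad A(z)\leq\ab\text{ for }z>\Ib.
\end{equation}

\subsection{A Lyapunov Function}\label{subsec:lyapunov}

Here $\beta>\delta$ and $I>0$. We write
\[
v=I-\Ib,\qquad w=z-\Ib,\qquad \eta=\frac{\delta}{\gamma+\delta},\qquad \kappa=1+\eta\in(1,2).
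\]
The Lyapunov function is a sum of three terms, $V=E+L+U$.

Think of $\ln I$ as the position of a particle, whose velocity is $S-\delta$. The first term is its energy:
\begin{gather}
Y=S-\delta+\int_{\Ib}^I(\gamma+z)\frac{dz}{z},\qquad G(z)=\gamma\big(A(z)-h(z)+I_{H(z)}\big),\\
E=\frac{Y^2}{2}-\int_{\Ib}^IG(z)\frac{dz}{z}.
\end{gather}
The force $G$ depends on which classes are infected, so $E$ can increase. When $I<\Ib$, the increase is paid for by
\begin{equation}
L=\int_0^{\Ib}S_{H(z)}\,dz.
\end{equation}
When $I>\Ib$, it is paid for by $U$. To define this term, let, for $z\geq\Ib$,
\begin{align}
\rho(z)&=\frac{\gamma+z}{\gamma+\delta+z},&
D(z)&=\max_{B\subseteq T(z)}\big\{\Ib-I_B-\rho(z)(\ab-a_B)\big\},\label{eq:D}\\
\theta(z)&=\frac{\delta w(z+\kappa\gamma)}{\gamma(\gamma+\delta+z)},&
y(z)&=P_{T(z)}-\frac{\delta z}{\gamma},\label{eq:theta}
\end{align}
where $B$ may be empty. Thus $D$ measures a shortage of Infected users in the tail, and $y$ a surplus of Protected users. We set
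\begin{equation}
U=\int_{\Ib}^\infty(\gamma+z)\left[\frac{\gamma}{z}\big(D(z)-\theta(z)\big)^++y(z)^+\right]\frac{dz}{z}.
\end{equation}

By \eqref{eq:abar}, every set $B$ in \eqref{eq:D} has $a_B\leq\ab$. As $z$ grows, $T(z)$ shrinks and $\rho(z)$ increases. Therefore $D$ is nonincreasing in $z$, and $D\leq\Ib$. The function $\theta$ increases continuously from $0$ to infinity. Hence each state has a level $\xi\geq\Ib$ such that
\begin{equation}\label{eq:xi}
D(z)>\theta(z)\ \text{ for }\Ib<z<\xi,\qquad D(z)\leq\theta(\xi)<\theta(z)\ \text{ for }z>\xi.
\end{equation}
Since $\theta(z)\geq\rho(z)\delta w/\gamma$, and $s/(\delta+s)$ increases with $s$, we also have
\begin{equation}\label{eq:thetabounds}
\theta(z)\geq\eta w,\qquad\qquad(\delta+s)\,\theta(z)\geq\frac{\delta sw}{\gamma}\quad\text{for }0\leq s\leq z.
\end{equation}

The integrand of $U$ vanishes for large $z$, uniformly on $\Omega$. So $V$ is locally Lipschitz on $\Omega\cap\{I>0\}$. It is also bounded below there. Indeed, $L,U\geq0$; for $I<\Ib$ we have $E\geq0$, because $G(z)\geq0$ when $z<\Ib$; and $\Omega\cap\{I\geq\Ib\}$ is compact.

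Fix a solution with $I(0)>0$. All statements about time derivatives are meant for almost every $t$. The integrands above are Lipschitz in $t$, uniformly in $z$ on the ranges involved, so Fubini's theorem and dominated convergence allow differentiation under the integrals. We also use the fact that a Lipschitz function has zero derivative almost everywhere on each of its level sets.

\begin{lemma}\label{lem:EL}
If $I<\Ib$, then
\begin{equation}\label{eq:ELbelow}
\dot E+\dot L\leq-(\gamma+\delta)\left(1+\frac{\gamma}{\Ib}\right)v^2.
\end{equation}
If $I\geq\Ib$, then
\begin{equation}\label{eq:ELabove}
\dot E+\dot L\leq\int_{\Ib}^I\left[(\gamma+z)\dot Y+\gamma\delta(I-I_{T})\right]\frac{dz}{z}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
From \eqref{eq:scaled} and $\dot I/I=S-\delta$ we get
\begin{equation}\label{eq:Ydot}
\dot Y=\sum_cf_c-\delta(\gamma+I).
\end{equation}
When $I$ is not a threshold, $\sum_cf_c=\gamma(A(I)-I+I_{H(I)})$, so $\dot Y=G(I)$. At almost all other times, $\dot I=0$. In both cases $(\dot Y-G(I))\dot I/I=0$, and therefore
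\begin{equation}\label{eq:Edot}
\dot E=\int_{\Ib}^I\left[(\gamma+z)\dot Y-\gamma(IS_H-\delta I_H)\right]\frac{dz}{z},\qquad
\dot L=\int_0^{\Ib}\big[f_H-(\gamma+I)S_H\big]dz.
\end{equation}
For $z<I$ we have $f_{H(z)}=0$. If $I\geq\Ib$, this gives $\dot L\leq0$, and \eqref{eq:ELabove} follows from $S_H\geq0$ and $I_H=I-I_T$.

Now let $I<z<\Ib$. Then $b_T=0$, so $f_T=\gamma(A(z)-I_T)\geq\gamma(\ab-I)$. By \eqref{eq:Ydot} and \eqref{eq:abar}, $\dot Y\geq f_H+(\gamma+\delta)|v|$. Consequently,
\[
\dot E+\dot L\leq\int_I^{\Ib}\left[-\frac{\gamma+z}{z}\big(f_H+(\gamma+\delta)|v|\big)+\frac{\gamma I}{z}S_H+f_H-\gamma S_H\right]dz.
\]
The coefficients of $f_H$ and $S_H$ are negative, and $(\gamma+z)/z\geq1+\gamma/\Ib$. This proves \eqref{eq:ELbelow}.
\end{IEEEproof}

\begin{lemma}\label{lem:U}
For $\Ib<z<\xi$, let $\hat I=\min(I,z)$ and
\begin{equation}\label{eq:Q}
Q(z)=\begin{cases}
\delta(\Ib-\hat I)-(\delta+\hat I)D(z)+\delta\hat Iw/\gamma,&I\geq\Ib\\[2pt]
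\delta I(|v|-\eta w)/(\gamma+z),&I<\Ib.
\end{cases}
\end{equation}
Then
\begin{equation}\label{eq:Udot}
\dot U\leq\int_{\Ib}^{\xi}\frac{\gamma(\gamma+z)}{z}\,Q(z)\frac{dz}{z}
+\int_{\Ib}^{\max(I,\Ib)}(\gamma+z)\big[\delta(I_T-z)^++b_T\big]\frac{dz}{z}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:scaled}, $\dot y=-\gamma y+\delta(I_T-z)+b_T$. Hence
\begin{equation}\label{eq:ydot}
\frac{d}{dt}y^+\leq-\gamma y^++\delta(I_T-z)^++b_T.
\end{equation}
For $z>I$ the last two terms vanish, because $I_T\leq I$ and all thresholds in $T$ exceed $I$. For $z>\xi$ the derivative of $(D-\theta)^+$ is zero. So it suffices to prove that
\begin{equation}\label{eq:Ddot}
\dot D\leq Q+zy^+\qquad\text{for }\Ib<z<\xi,
\end{equation}
since the term $zy^+$, multiplied by $\gamma/z$, is cancelled by the first term in \eqref{eq:ydot}.

Let $B$ attain the maximum in \eqref{eq:D}. At a time when $D$ is differentiable, $\dot D=-\dot I_B=\delta I_B-IS_B$. Put $m=(\ab-a_B)/(\gamma+\delta+z)\geq0$. Then
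\begin{equation}\label{eq:IB}
I_B=\Ib-D-(\gamma+z)m.
\end{equation}
Using \eqref{eq:abar} and $P_B\leq P_T\leq\delta z/\gamma+y^+$, we obtain
\[
S_B=a_B-I_B-P_B\geq\delta+D-\delta m-\frac{\delta w}{\gamma}-y^+.
\]
As $S_B\geq0$ and $\hat I=\min(I,z)$, it follows that $\dot D\leq\delta I_B-\hat IS_B\leq Q_0+zy^+$, where
\[
Q_0=\delta(I_B-\hat I)+\hat I\left(\delta m+\frac{\delta w}{\gamma}-D\right).
\]
If $I\geq\Ib$, substituting \eqref{eq:IB} gives $Q_0=Q-\delta(\gamma+z-\hat I)m\leq Q$.

If $I<\Ib$, then $\hat I=I$. The term $\delta(I_B-I)$ is nonpositive, so it does not decrease when multiplied by $I/(\gamma+z)<1$. After this multiplication, \eqref{eq:IB} makes the terms in $m$ cancel:
\[
Q_0\leq\frac{I}{\gamma+z}\left[\delta|v|-(\gamma+\delta+z)D+\frac{\delta w(\gamma+z)}{\gamma}\right].
\]
The inequality $D>\theta$ says that $(\gamma+\delta+z)D>\delta w(\gamma+z)/\gamma+\eta\delta w$. So $Q_0\leq Q$ again, which proves \eqref{eq:Ddot}.
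\end{IEEEproof}

We now add the two estimates. When $I>\Ib$, the levels between $\xi$ and $I$ can make a positive contribution, but the levels below $\xi$ outweigh them.

\begin{lemma}\label{lem:V}
Along every solution with $I(0)>0$,
\begin{equation}\label{eq:Vdot}
\dot V\leq-\mu\,(I-\Ib)^2,\qquad\text{where }\ \mu=\frac{\gamma^3\delta}{4(\gamma+2\delta)(\beta+\gamma)^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose first that $I<\Ib$. For $z>\Ib$ we have $I/z^2\leq1/\Ib$, so Lemma~\ref{lem:U} gives
\[
\dot U\leq\frac{\gamma\delta}{\Ib}\int_0^\infty(|v|-\eta w)^+dw=\frac{\gamma(\gamma+\delta)}{2\Ib}\,v^2.
\]
Together with \eqref{eq:ELbelow}, this yields $\dot V\leq-(\gamma+\delta)v^2\leq-\mu v^2$.

From now on $I\geq\Ib$. For $I<z<\xi$ we have $\hat I=I$ and $D>\theta$, so $Q(z)\leq0$ by \eqref{eq:thetabounds}. We discard these levels and put $\zeta=\min(\xi,I)$. Adding \eqref{eq:ELabove} and \eqref{eq:Udot} gives
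\begin{equation}\label{eq:sum}
\dot V\leq\int_{\Ib}^{\zeta}\left[\sigma(z)+\frac{\gamma(\gamma+z)}{z}Q(z)\right]\frac{dz}{z}+\int_\zeta^I\sigma(z)\frac{dz}{z},
\end{equation}
where
\[
\sigma(z)=(\gamma+z)\big[\dot Y+b_T+\delta(I_T-z)^+\big]+\gamma\delta(I-I_T).
\]

\emph{A bound on $\sigma$.} Let $\Ib<z<I$. Then $f_H=0$, and \eqref{eq:fb}, \eqref{eq:abar} and \eqref{eq:Ydot} give
\[
\dot Y+b_T=\gamma(A(z)-I_T)-\delta(\gamma+I)=\gamma(\Ib-I_T)-\gamma(\ab-A(z))-\delta v.
\]
If $I_T\leq z$, we take $B=T$ in \eqref{eq:D} and find
\[
\sigma=\gamma(\gamma+\delta+z)\big[\Ib-I_T-\rho(z)(\ab-A(z))\big]-\delta zv\leq\gamma(\gamma+\delta+z)D-\delta zv.
\]
If $I_T>z$, the bracket in the definition of $\sigma$ is at most $-\delta v+\delta(I_T-z)=-\delta w-\delta(I-I_T)$, so $\sigma\leq-\delta zw$. In both cases,
\begin{equation}\label{eq:sigma}
\sigma(z)\leq\max\big\{\gamma(\gamma+\delta+z)D(z)-\delta zv,\ -\delta zw\big\}.
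\end{equation}

\emph{The levels below $\zeta$.} Here $D>0$ and $v\geq w$, so \eqref{eq:sigma} implies $\sigma\leq\gamma(\gamma+\delta+z)D-\delta zw$. Also $\hat I=z$, so $Q=-(\delta+z)D+\delta w(z-\gamma)/\gamma$. Therefore
\begin{align*}
\sigma+\frac{\gamma(\gamma+z)}{z}Q
&\leq\frac{\gamma D}{z}\big[z(\gamma+\delta+z)-(\gamma+z)(\delta+z)\big]+\frac{\delta w}{z}\big[(z^2-\gamma^2)-z^2\big]\\
&=-\frac{\gamma^2\delta(D+w)}{z}\leq-\frac{\kappa\gamma^2\delta w}{z},
\end{align*}
where the last step uses $D>\theta\geq\eta w$. Define
\[
\phi=\frac{\kappa\gamma(\zeta-\Ib)}{\zeta},\qquad \ell=I-\zeta.
\]
The first integral in \eqref{eq:sum} is at most $-\kappa\gamma^2\delta(\zeta-\Ib)^2/(2\zeta^2)=-\delta\phi^2/(2\kappa)$.

\emph{The levels above $\zeta$.} These are present only if $\zeta=\xi<I$. Since $(\gamma+\delta+z)/z$ decreases with $z$, \eqref{eq:xi} and \eqref{eq:theta} give, for $z>\xi$,
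\[
\frac{\gamma(\gamma+\delta+z)}{z}D(z)\leq\frac{\gamma(\gamma+\delta+\xi)}{\xi}\theta(\xi)=\delta(\xi-\Ib)+\delta\phi.
\]
We have $v=\xi-\Ib+\ell$ and $w\geq z-\xi$. So \eqref{eq:sigma} shows that $\sigma(z)/z\leq\delta\max\{\phi-\ell,-(z-\xi)\}$.

\emph{The total.} We have proved that
\[
\dot V\leq-\frac{\delta\phi^2}{2\kappa}+\delta\int_0^\ell\max\{\phi-\ell,-s\}\,ds.
\]
If $\ell\leq\phi$, the integral equals $\ell(\phi-\ell)\leq\phi^2/4$. If $\ell>\phi$, it equals $-(\ell^2-\phi^2)/2$, and then $\dot V\leq-\delta\ell^2/(2\kappa)$. In both cases,
\[
\dot V\leq-\frac{\delta(2-\kappa)}{4\kappa}\max(\phi,\ell)^2=-\frac{\gamma\delta}{4(\gamma+2\delta)}\max(\phi,\ell)^2.
\]
Finally, $\zeta\leq\beta$ gives $v=\zeta\phi/(\kappa\gamma)+\ell\leq(1+\beta/\gamma)\max(\phi,\ell)$, and \eqref{eq:Vdot} follows.
\end{IEEEproof}

\subsection{Domains of Attraction and Stability}\label{subsec:domains}

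\subsubsection{The point $X_0$}
If $\beta\leq\delta$, then $\dot I\leq(\beta-I-\delta)I\leq-I^2$, so $I$ is nonincreasing and tends to $0$. Once $I<\tau_1$, we have $\dot P=\delta I-\gamma P$. Thus $P\to0$, and both $I$ and $P$ stay small if they start small. This proves part~1 of Theorem~\ref{thm:main}. The same equation for $P$ shows, for any $\beta$, that the solutions with $I(0)=0$ converge to $X_0$.

\subsubsection{The point $X_1$}
Let $\beta>\delta$. Lemma~\ref{lem:V} controls only the total infection. The next lemma recovers the whole state from it.

\begin{lemma}\label{lem:state}
There are constants $K,\nu>0$ and a function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that the following holds for all small $\epsilon>0$. If a solution satisfies $\int_{t_0}^\infty v^2dt\leq\epsilon$, then
\[
|x(t)-X_1|\leq Ke^{-\nu(t-t_0)}|x(t_0)-X_1|+\omega(\epsilon)\qquad\text{for all }t\geq t_0.
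\]
\end{lemma}
\begin{IEEEproof}
The functions $v$ and $\dot v=(S-\delta)I$ are Lipschitz in $t$, with a constant $C$ that does not depend on the solution. Let $M=\sup_{t\geq t_0}|v(t)|$. From $|v(t+s)|\geq|v(t)|-Cs$ we get $M^3\leq3C\epsilon$. Taylor's formula gives $|\dot v(t)|\leq2M/s+Cs/2$ for all $s>0$ and $t\geq t_0$, hence $|\dot v(t)|\leq2\sqrt{CM}$. So $v$ and $S-\delta=\dot v/I$ tend to zero with $\epsilon$, uniformly on $[t_0,\infty)$.

Consider a class with $\tau_c\neq\Ib$. For small $\epsilon$, the value of $I$ stays on one side of $\tau_c$ after $t_0$. Then $f_c=\chi_c\gamma(a_c-I_c)$, where $\chi_c=1$ if $\tau_c>\Ib$ and $\chi_c=0$ otherwise. The deviation $e_c$ of $(S_c,I_c)$ from its value at $X_1$ satisfies
\[
\dot e_c=\begin{pmatrix}-\gamma-\Ib&-\chi_c\gamma\\ \Ib&-\delta\end{pmatrix}e_c+vS_c\begin{pmatrix}-1\\1\end{pmatrix}.
\]
The matrix has negative trace and positive determinant, and $|vS_c|\leq\beta M$. Variation of constants gives a bound of the required form for $e_c$. At most one class has $\tau_c=\Ib$. Its deviation is $(S-\delta,v)$ minus the sum of the other deviations, so it obeys such a bound too.
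\end{IEEEproof}

Take a solution with $I(0)>0$. Since $V$ is bounded below, Lemma~\ref{lem:V} gives $\int_0^\infty v^2dt<\infty$. For each small $\epsilon$, Lemma~\ref{lem:state} then applies with $t_0$ large enough. Hence $x(t)\to X_1$.

Knowing the limit, we integrate \eqref{eq:Vdot} once more:
\begin{equation}
\int_0^\infty(I-\Ib)^2dt\leq\frac{V(x(0))-V(X_1)}{\mu}.
\end{equation}
The right-hand side tends to $0$ as $x(0)\to X_1$, because $V$ is continuous. Lemma~\ref{lem:state} with $t_0=0$ now shows that $X_1$ is stable. This proves part~2.

\subsection{Conclusion}

We return to the original units. Formula \eqref{eq:level} was derived in Section~\ref{subsec:points}. The indices with $A_k\leq\delta/\beta$ do not affect the maximum, and every other term is continuous and nondecreasing in $\gamma$. With $\tau_0=0$ and $A_{n+1}=0$, condition \eqref{eq:crossing} leaves two possibilities:
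\[
\tau_{k-1}<\Ib=\frac{A_k-\frac{\delta}{\beta}}{1+\frac{\delta}{\gamma}}<\tau_k,
\qquad\text{or}\qquad
\Ib=\tau_k\ \text{ and }\ A_{k+1}\leq\frac{\delta}{\beta}+\left(1+\frac{\delta}{\gamma}\right)\tau_k\leq A_k.
\]
In the first, $\Ib$ increases strictly with $\gamma$. This completes the proof of Theorem~\ref{thm:main}.

As a function of $\gamma$, the long-run infection level thus alternates between rising and flat stretches. It rises while faster learning only shortens the time that the less cautious classes spend Protected. It stays at $\tau_k$ while class $k$ offsets this effect by protecting more of its members. If class $k$ becomes fully Protected, the level starts to rise again.

\section{The Classes are not Strictly Rational}\label{sec:smooth}

We now give each class its own learning rate $\gamma_c>0$ in \eqref{eq:system}, while $\beta$ and $\delta$ remain common. The responses $p_c=p^c_{SP}$ and $q_c=p^c_{PS}$ are continuously differentiable maps from $[0,1]$ to $[0,1]$, with
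\begin{equation}\label{eq:smooth}
p_c'\geq0,\qquad q_c'\leq0,\qquad p_c+q_c>0.
\end{equation}

\begin{theorem}\label{thm:smooth}
Under these assumptions, an endemic stationary point exists if and only if
\begin{equation}\label{eq:R0}
\sum_c\frac{a_cq_c(0)}{p_c(0)+q_c(0)}>\frac{\delta}{\beta}.
\end{equation}
It is then unique and locally exponentially stable. Its infection level is nondecreasing in each $\gamma_c$, and strictly increasing as long as class $c$ contains Infected users at that point.
\end{theorem}

\subsection{Stationary Points}

At a stationary point, $I_c=\beta IS_c/\delta$ and $S_c=s_c(I)$, where
\[
s_c(I)=\frac{a_cq_c(I)}{q_c(I)(1+\beta I/\delta)+p_c(I)+\beta I/\gamma_c}.
\]
The endemic points correspond to the positive solutions of $\sum_cs_c(I)=\delta/\beta$. By \eqref{eq:smooth}, each $s_c$ is continuous and nonincreasing, and it is strictly decreasing where it is positive. Moreover, $\sum_cs_c(1)<\delta/\beta$. So there is a solution exactly when \eqref{eq:R0} holds, and it is unique.

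For fixed $I>0$, raising $\gamma_c$ raises $s_c(I)$ if $s_c(I)>0$, and leaves it at zero otherwise. This gives the stated dependence on $\gamma_c$.

\subsection{Local Asymptotic Stability}

We show that each class responds to the infection through a positive real transfer function. Stability then follows by the usual passivity argument \cite{khalil}, which we write out.

Evaluate all quantities at the endemic point, and put $\lambda=\beta I>0$ and
\[
K_c=\beta S_c+\gamma_c(p_c'S_c-q_c'P_c)\geq\beta S_c.
\]
Suppose that the Jacobian in the variables $(S_c,I_c)$ has an eigenvalue $s$ with $\operatorname{Re}s\geq0$. Let $(x_c,y_c)_{c=1}^n$ be an eigenvector, and let $y=\sum_cy_c$. Then
\begin{subequations}\label{eq:lin}
\begin{align}
\big(s+\lambda+\gamma_c(p_c+q_c)\big)x_c&=-\gamma_cq_cy_c-K_cy\\
(s+\delta)y_c&=\lambda x_c+\beta S_cy.\label{eq:lin2}
\end{align}
\end{subequations}
Eliminating $y_c$ gives $x_c=-g_c(s)y$, with
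\[
g_c(s)=\frac{K_c(s+\delta)+\gamma_cq_c\beta S_c}{s^2+d_1s+d_0}.
\]
Here $d_1=\delta+\lambda+\gamma_c(p_c+q_c)$ and $d_0=\delta(d_1-\delta)+\gamma_cq_c\lambda$ are positive, so the denominator does not vanish.

If $K_c=0$, then $g_c=0$. Otherwise let $r=\delta+\gamma_cq_c\beta S_c/K_c$, so that $0<r<d_1$. We have
\[
\frac{K_c}{g_c(s)}=s+(d_1-r)\frac{s}{s+r}+\frac{d_0}{s+r}.
\]
The first two terms have nonnegative real part, and the third has positive real part. Thus $\operatorname{Re}g_c(s)>0$. At least one class has $K_c>0$, because $\beta S=\delta$.

Summing \eqref{eq:lin2} over the classes gives $sy=\lambda\sum_cx_c$, that is, $\big(s+\lambda\sum_cg_c(s)\big)y=0$. The first factor has positive real part, so $y=0$. Then all $x_c$ vanish, and so do all $y_c$ by \eqref{eq:lin2}. This contradiction proves Theorem~\ref{thm:smooth}.

\section{The Classes have Different Disinfection Rates}\label{sec:unstable}

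We go back to strictly rational classes with a common learning rate, and replace $\delta$ by $\delta_c$ in the equations of class $c$. Theorem~\ref{thm:main} does not survive this change.

\begin{theorem}\label{thm:unstable}
Let $n=2$, $\beta=10$, $\gamma=1$, $(a_1,a_2)=(\frac14,\frac34)$, $(\tau_1,\tau_2)=(0.1,0.9)$ and $(\delta_1,\delta_2)=(1,7)$. Then there is exactly one endemic stationary point, and it is unstable.
\end{theorem}

The mechanism is negative damping in a relay system of second order, which goes back to Anosov \cite{anosov}. We verify it directly.

\begin{IEEEproof}
We rescale as in Section~\ref{sec:rational}, so that the class sizes are $\frac52,\frac{15}2$ and the thresholds are $1,9$. As in Section~\ref{subsec:points}, an endemic point with $I=z$ corresponds to a solution of
\[
\frac{\alpha_1}{1+2z}+\frac{\alpha_2}{7+8z}=1,
\]
where $\alpha_c=0$ if $\tau_c<z$, $\alpha_c\in[0,a_c]$ if $\tau_c=z$, and $\alpha_c=a_c$ if $\tau_c>z$. The left-hand side exceeds $1$ for $z<1$ and is below $\frac12$ for $z>1$. So $z=1$, and the only endemic point is $(S_1,I_1,S_2,I_2)=(\frac12,\frac12,\frac72,\frac12)$.

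Let $v=I-1$ and $u=\dot v=IS-I-6I_2$. Differentiating, and using $\dot S=f_1+f_2-(1+I)S$, we find
\[
\dot u=(S-2-I)u+R,\qquad R=I(f_1+f_2)-(1+I)(I+6I_2)-6(IS_2-7I_2).
\]
Near the endemic point, $f_2=\frac{15}2-I_2$, while $f_1=0$ for $v>0$ and $f_1=\frac52-I+I_2$ for $v<0$. So $R$ is a polynomial $R_\pm(I,S_2,I_2)$ on each side $\pm v>0$. At the endemic point, $R_\pm=\mp1$ and $S-2-I=1$.

Put $g_\pm=R_\pm(1,S_2,I_2)$, and define the locally Lipschitz function
\[
W=\tfrac12u^2-g_\pm v-\tfrac12uv\qquad\text{for }\pm v\geq0.
\]
Below, $o(1)$ denotes a quantity that tends to zero as the state approaches the endemic point. We have $W=\frac12u^2+(1+o(1))|v|$. Class 2 does not switch near this point, so $\dot g_\pm=o(1)$. For $v\neq0$ we have $\dot u=(1+o(1))u+g_\pm+O(|v|)$, and therefore
\[
\dot W=u(\dot u-g_\pm)-\dot g_\pm v-\tfrac12u^2-\tfrac12v\dot u=\left(\tfrac12+o(1)\right)(u^2+|v|).
\]
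At almost all times with $v=0$, we have $u=W=\dot W=0$. So $\dot W\geq W/4$ almost everywhere while the state is in a fixed small neighborhood of the endemic point. Every solution that starts there with $v\neq0$ has $W>0$, and must leave the neighborhood.
\end{IEEEproof}

\section{Conclusions}

Differences in protection costs cannot by themselves sustain waves of infection in this model. For any finite number of strictly rational classes with common contact, learning and disinfection rates, an infected network converges to one stable equilibrium, and faster learning never lowers its infection level. The dissipation constant in Lemma~\ref{lem:V} does not depend on the number of classes, on their sizes or on their thresholds. The assumption of a common disinfection rate cannot be removed.

For smooth monotone responses with class-dependent learning rates, we have proved the same monotonicity, but only local stability. Global convergence for several classes with smooth responses, or with different learning rates, is left open.

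\end{document}
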